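# A SHORT PROOF OF THE RELATIONSHIP BETWEEN CROSS-VALIDATION AND VAPNIK BOUNDS

Claude

*Autonomous unpublished manuscript*

**Keywords:** Statistical learning theory, Cross-validation, Vapnik bounds, Empirical risk minimization, Hoeffding's lemma.

**Abstract:** A theorem of Klęsk (2011) bounds the distance between the Vapnik bound $V$ and the result $C$ of $n$-fold non-stratified cross-validation. We give a short proof of it. One deterministic inequality for a single fold controls both signs of $C-V$, and convexity takes care of the average over folds. The only concentration result needed is Hoeffding's lemma, and the folds need not be independent. The proof also gives a narrower interval and raises the confidence from $(1-2\eta)^n-\eta$ to $1-3\eta$. It extends to bounded regression and to sets of finite Vapnik–Chervonenkis dimension.

## 1 INTRODUCTION AND NOTATION

The complexity of a model can be selected by minimizing either a Vapnik bound $V$ (Vapnik, 1995) or a cross-validation result $C$. The first requires one run of the learning algorithm per model, and the second requires $n$ runs. Klęsk (2011) gave explicit numbers $\varepsilon$ and $\alpha$ such that $|V-C|\le\varepsilon$ with probability at least $1-\alpha$. This paper simplifies the proof of that theorem.

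The ingredients have a history. For empirical risk minimization, Kearns and Ron (1999) showed that the leave-one-out estimate is never below the training error. Cornec (2010) proved this for schemes that test all points equally often. For $n$ random splits it can fail, and our inequality (9) contains the necessary correction term. Averaging dependent variables by convexity goes back to Hoeffding (1963, Section 5). It was applied to cross-validation by Blum et al. (1999) and by Cornec (2010), whose work is the closest in method but compares $C$ with the true risk. Conditioning on the columns of a table is a symmetrization device of the kind used by Catoni (2004). The three terms of our upper bound correspond to those in Klęsk's proof of his upper bound.

The argument differs from Klęsk's as follows.

- There is no second proof for the lower bound. It follows by algebra from a term already present in the upper bound.
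- Three probabilistic estimates are used, of which one is uniform over the set of functions. The original uses six, of which three are uniform.
- No probabilities are multiplied across folds, so the confidence does not deteriorate with $n$.
- Three steps that need further justification in the original do not arise. Its folds are independent only conditionally on the sample. Its inequalities (29) and (33) are needed in every fold, but their failure probability is counted once. Finally, a union of its two one-sided bounds gives $2\alpha$ rather than $\alpha$.

### 1.1 Notation for the Learning Problem

The sample $\mathbf z_1,\dots,\mathbf z_I$ is i.i.d., and $\{Q(\mathbf z,\omega)\}_{\omega\in\Omega}$ is a set of error functions. The true and empirical risks are

$$R(\omega)=E\,Q(\mathbf z,\omega),\qquad R_{\rm emp}(\omega)=\frac1I\sum_{i=1}^I Q(\mathbf z_i,\omega).$$

Let $\omega_I$ be a minimizer of $R_{\rm emp}$, chosen as a function of the sample, and let $m=R_{\rm emp}(\omega_I)$.

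We use Hoeffding's lemma (Hoeffding, 1963) in the following form. If $S$ is the mean of $r$ independent random variables with values in $[0,1]$, not necessarily identically distributed, then

$$E\,e^{\lambda(S-ES)}\le e^{\lambda^2/(8r)}\qquad\text{for all real }\lambda. \tag{1}$$

### 1.2 Notation for Cross-validation

Let $n\ge2$ divide $I$, and put $I'=\frac{n-1}{n}I$ and $I''=\frac1nI$. In each of $n$ folds, the sample is reordered by a uniformly random permutation independent of the data. The first $I'$ points form the training set and the last $I''$ form the testing set. Klęsk takes the $n$ permutations to be independent. We allow any dependence among them.

Within a fold, $R'_{\rm emp}$ and $R''_{\rm emp}$ denote the mean errors on the training and testing sets. Thus

$$nR_{\rm emp}=(n-1)R'_{\rm emp}+R''_{\rm emp}. \tag{2}$$

Let $\omega_{I'}$ be a minimizer of $R'_{\rm emp}$, chosen as a function of the training set. A bar denotes the average of a quantity over the $n$ folds. The cross-validation result is

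$$C=\overline{R''_{\rm emp}(\omega_{I'})}.$$

Throughout, $0<\eta<1$.

## 2 THE RELATIONSHIP FOR FINITE SETS OF FUNCTIONS

### 2.1 Classification

Suppose the set consists of $N$ indicator functions, and abbreviate

$$a=\sqrt{\frac{\ln N-\ln\eta}{2I}},\qquad b=\sqrt{\frac{-\ln\eta}{2I}},\qquad s=\sqrt{\frac n{n-1}}.$$

The Vapnik bound is $V=m+a$.

**Theorem 1** (Klęsk, 2011). *Let*

$$\alpha=\eta-\sum_{k=1}^n\binom nk(-1)^k(2\eta)^k,\qquad \varepsilon=(2s+1)a+(\sqrt n+s)b.$$

*Then*

$$P\big(|V-C|\le\varepsilon\big)\ge1-\alpha. \tag{3}$$

**Remark 1.** Confidence $1-3\eta$ is enough for (3). Indeed, $1-\alpha=(1-2\eta)^n-\eta\le|1-2\eta|-\eta$. The last expression equals $1-3\eta$ when $\eta\le\frac12$ and is negative otherwise.

We prove the following sharper statement.

**Theorem 2.** *With probability at least $1-3\eta$,*

$$-\sqrt n\,b\;\le\;C-m\;\le\;sa+\frac{n}{n-1}\sqrt n\,b. \tag{4}$$

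Since $V=m+a$ and $\sqrt n/(n-1)\le s$, inequality (4) gives both

$$C-V\le(s-1)a+(\sqrt n+s)b, \tag{5}$$

$$V-C\le a+\sqrt n\,b. \tag{6}$$

Both right-hand sides are at most $\varepsilon$, so Theorem 1 follows. Klęsk's one-sided results follow too: (5) is his Theorem 2, and (6) is his Theorem 3 with the coefficient of $a$ reduced from $2s+1$ to $1$.

*Proof of Theorem 2.* In a single fold, define

$$X=R''_{\rm emp}(\omega_{I'})-R(\omega_{I'}),\qquad Y=R(\omega_{I'})-R'_{\rm emp}(\omega_{I'}),\qquad Z=m-R''_{\rm emp}(\omega_I).$$

The minimality of $\omega_{I'}$ and identity (2) at $\omega_I$ give

$$R'_{\rm emp}(\omega_{I'})\le R'_{\rm emp}(\omega_I)=m+\frac Z{n-1}. \tag{7}$$

This one inequality bounds the testing error from both sides. Adding $X+Y$ to it yields

$$R''_{\rm emp}(\omega_{I'})\le m+X+Y+\frac Z{n-1}. \tag{8}$$

Inserting it into (2) at $\omega_{I'}$, and using $R_{\rm emp}(\omega_{I'})\ge m$, yields

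$$R''_{\rm emp}(\omega_{I'})=nR_{\rm emp}(\omega_{I'})-(n-1)R'_{\rm emp}(\omega_{I'})\ge m-Z. \tag{9}$$

Averaging over the folds, we get

$$-\bar Z\;\le\;C-m\;\le\;\bar X+\bar Y+\frac{\bar Z}{n-1}. \tag{10}$$

It remains to bound the three averages from above.

**Lemma 1.** *Let $M\ge1$ and $r>0$. Suppose that $U_1,\dots,U_n$, however dependent, satisfy $Ee^{\lambda U_k}\le Me^{\lambda^2/(8r)}$ for all $\lambda>0$. Then their average $\bar U$ exceeds $t=\sqrt{(\ln M-\ln\eta)/(2r)}$ with probability at most $\eta$.*

Indeed, Markov's inequality and convexity of the exponential give, for $\lambda=4rt$,

$$P(\bar U>t)\le e^{-\lambda t}\,\frac1n\sum_{k=1}^nEe^{\lambda U_k}\le Me^{-2rt^2}=\eta .$$

Each of $X,Y,Z$ satisfies the hypothesis of the lemma by (1).

- **$X$, with $M=1$ and $r=I''$.** The permuted sample is i.i.d. Given the training set, $\omega_{I'}$ is fixed, and $R''_{\rm emp}(\omega_{I'})$ is a mean of $I''$ independent errors with expectation $R(\omega_{I'})$.

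- **$Y$, with $M=N$ and $r=I'$.** Apply (1) to each term on the right of $e^{\lambda Y}\le\sum_{\omega\in\Omega} e^{\lambda(R(\omega)-R'_{\rm emp}(\omega))}$.

- **$Z$, with $M=1$ and $r=I''$.** Write the permuted indices in a table with $n$ rows and $I''$ columns, the last row being the testing set. Condition on the sample and on the set of indices in each column. Then $\omega_I$ is fixed, and the last row picks one index from each column, uniformly and independently. So $R''_{\rm emp}(\omega_I)$ is a mean of $I''$ independent errors. Its expectation is the mean of the column means, which is $m$.

Hence each of the inequalities

$$\bar X\le\sqrt n\,b,\qquad \bar Y\le sa,\qquad \bar Z\le\sqrt n\,b \tag{11}$$

fails with probability at most $\eta$. When all three hold, (10) gives (4). This proves Theorem 2, and with it Theorem 1. □

**Remark 2.** The proof also covers classical cross-validation, in which the testing sets form a random partition of the sample. In that case $\bar Z=0$, so $m\le C\le m+sa+\sqrt n\,b$ with probability at least $1-2\eta$.

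### 2.2 Regression Estimation

For $N$ real-valued functions with $0\le Q\le B$, the Vapnik bound is $V=m+Ba$.

**Theorem 3.** *For such a set, with probability at least $1-3\eta$, inequalities (5) and (6) both hold with their right-hand sides multiplied by $B$. In particular, $P(|V-C|\le B\varepsilon)\ge1-\alpha$.*

*Proof.* The proof of Theorem 2 used only that the errors lie in $[0,1]$. Apply it to $Q/B$. □

This contains Theorems 4–6 of Klęsk (2011).

## 3 THE RELATIONSHIP FOR INFINITE SETS OF FUNCTIONS

The size of the set entered only through $Y$, so only that estimate has to be replaced. We assume, as usual, that the minimizers exist and that they and the suprema below are measurable. For a set of Vapnik–Chervonenkis dimension $h$, with $1\le h\le2I$, put

$$G=h\Big(1+\ln\frac{2I}h\Big),\qquad A=\sqrt{\frac{G-\ln(\eta/4)}{I}}.$$

This section uses two more standard facts.

1. A set of indicator functions of dimension $h$ produces at most $e^G$ distinct vectors of values on any $2I$ or fewer points (see Vapnik, 1995).
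2. If $q_1,\dots,q_l$ are drawn without replacement from $2l$ numbers in $[0,1]$ with mean $\mu$, then $E\exp\big(\theta\sum_i(q_i-\mu)\big)\le\exp\big(\theta^2(l+1)/16\big)$ for all $\theta>0$. This is the half-sample case of the bound of Serfling (1974); see Bardenet and Maillard (2015, Proposition 2.2).

### 3.1 Classification

**Theorem 4.** *For a set of indicator functions of dimension $h$, let $V=m+A$. With probability at least $1-3\eta$,*

$$C-V\le(s-1)A+(\sqrt n+s)b\qquad\text{and}\qquad V-C\le A+\sqrt n\,b. \tag{12}$$

*Proof.* Inequality (10) and the bounds on $\bar X$ and $\bar Z$ are unchanged. It therefore suffices to show that $P(\bar Y>sA)\le\eta$.

We use the classical symmetrization. Let $l=I'$, and let $\tilde R$ be the empirical risk on $l$ fresh independent points. By Jensen's inequality, for $\lambda>0$,

$$Ee^{\lambda Y}\le E\sup_\omega e^{\lambda(R(\omega)-R'_{\rm emp}(\omega))}\le E\sup_\omega e^{\lambda(\tilde R(\omega)-R'_{\rm emp}(\omega))}. \tag{13}$$

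Given the pooled $2l$ points, the fresh ones form a uniformly random half, and there are at most $e^G$ error vectors. For each vector, $\tilde R-R'_{\rm emp}=\frac2l\sum_i(q_i-\mu)$, where the $q_i$ are its entries on the fresh half and $\mu$ is its mean. By the second fact, (13) is at most $e^G\exp\big(\lambda^2(l+1)/(4l^2)\big)$.

Lemma 1, with $M=e^G$ and $r=l^2/(2l+2)$, now shows that with probability at least $1-\eta$,

$$\bar Y\le\sqrt{\Big(1+\frac1l\Big)\frac{G-\ln\eta}{l}}.$$

If $G-\ln\eta\le l$, the right-hand side is at most $\sqrt{(G-\ln\eta+1)/l}\le sA$. Otherwise $sA>1\ge\bar Y$. □

### 3.2 Regression Estimation

The dimension of a real-valued set is defined as that of the indicators $\mathbf 1[Q(\mathbf z,\omega)>\beta]$, indexed by $(\omega,\beta)$.

**Theorem 5.** *For a set of dimension $h$ with $0\le Q\le B$, let $V=m+BA$. With probability at least $1-3\eta$, both inequalities (12) hold with their right-hand sides multiplied by $B$.*

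*Proof.* Rescale so that $B=1$. Since $Q=\int_0^1\mathbf 1[Q>\beta]\,d\beta$, the variable $Y$ is at most the supremum of true minus training risk over these indicators. The proof of Theorem 4 bounds the exponential moments of that supremum, so it applies unchanged. □

Theorems 4 and 5 contain Theorems 7–10 of Klęsk (2011), read with two apparent misprints corrected. The logarithm in $G$ is missing there, as is the factor $B$ in the last terms of his Theorems 9 and 10.

## 4 SUMMARY

Klęsk's theorem follows from the deterministic inequality (10) and three applications of Hoeffding's lemma. The variable $Z$ serves both sides of (10), which removes the separate proof of the lower bound. Convexity removes the need for independent folds. The resulting bounds are at least as tight as the original ones, and they hold simultaneously with probability at least $1-3\eta$ for every number of folds.
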